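\documentclass[oneside,reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}

\newcommand\R{{\mathbb R}}
\newcommand\g{{\mathfrak g}}
\newcommand\ep{\varepsilon}
\newcommand\bp{{\bar p}}
\DeclareMathOperator{\cost}{Cost}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Optimal decompositions with two generators beyond dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Billig showed that every rotation of $\R^3$ has a finite decomposition of least cost when two axes are available and may be driven simultaneously. We prove that this finiteness fails in every compact connected semisimple Lie group of dimension greater than $3$. For every pair of generators of the Lie algebra and every choice of positive costs, there is a non-empty open set of elements with no finite optimal decomposition. For each of these elements, the best decomposition with $n$ factors exceeds the infimum by $(\gamma+o(1))n^{-4}$, and we give a formula for $\gamma>0$. For an explicit family of generating pairs in $SO(4)$, we also find elements whose only optimal decomposition is an infinite alternating product.
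\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the cheapest way to produce an element of a compact Lie group from two one-parameter subgroups. The classical case is Euler's factorization of a rotation into three rotations around two perpendicular axes. Billig \cite{B2} allowed any number of factors and two arbitrary axes $X$, $Y$, and minimized the weighted total angle. The infimum need not be attained by rotations around $X$ and $Y$ alone. He showed that it is attained by a finite product
\begin{equation}\label{dec}
g=\exp(t_1C_1)\exp(t_2C_2)\cdots\exp(t_nC_n)
\end{equation}
as soon as the $C_j$ may be linear combinations of $X$ and $Y$, and he listed the possible patterns. An earlier paper \cite{B1} treats $SU(2)$ with positive times. It poses the problem for an arbitrary compact group and expresses the hope that the methods will extend.

We determine how far the finiteness goes among semisimple groups.

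\begin{theorem}\label{main}
Let $G\neq\{1\}$ be a compact connected semisimple Lie group. Let $X$, $Y$ generate its Lie algebra and have positive costs. Every element of $G$ has a finite optimal decomposition \eqref{dec} if and only if $G$ is $SO(3)$ or $SU(2)$. In all other cases the elements without one contain a non-empty open set.
\end{theorem}

No genericity is assumed, so no special choice of the two generators or of their positive costs restores finiteness. The obstruction can already be seen in two rigid bodies that obey the same commands.

\begin{example}\label{ex}
Let $G=SO(3)\times SO(3)$ or $SO(4)$. We write the Lie algebra as $\R^3\oplus\R^3$ with the cross product and the standard basis $e_1,e_2,e_3$. Both generators have cost $1$.

(a) Let $X=(e_3+e_1,\,2e_3+e_1)$ and $Y=(e_3-e_1,\,2e_3-e_1)$. The control
\[
\tfrac12\bigl(1+\sech(t/2)\bigr)X+\tfrac12\bigl(1-\sech(t/2)\bigr)Y,
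\]
applied on a short enough interval starting at any $t_0\ne0$, is the only optimal way to reach its endpoint.

(b) Let $X=(3e_3+e_1,\,e_3+2e_1)$ and $Y=(3e_3-e_1,\,e_3-2e_1)$. There are elements whose only optimal decomposition is an infinite product
\[
\exp(t_1X)\exp(t_2Y)\exp(t_3X)\exp(t_4Y)\cdots,\qquad t_j>0,\quad \textstyle\sum t_j<\infty .
\]
\end{example}

Part (a) suggests that one should allow controls that vary continuously between finitely many switches. Part (b) shows that even this class is too small.

Accumulation of switches, known as chattering, was discovered by Fuller \cite{F}; see \cite{K,ZB} for the general theory. The closest examples known to us are the following. Lokutsievskiy and Zelikin \cite{LZ} constructed chattering shortest paths for a left-invariant polyhedral metric on a nilpotent group of step $5$, which is built from Fuller's system. Robin, Boscain, Sigalotti and Sugny \cite{RBSS} found chattering in a quantum system on the $2$-sphere, with a quadratic cost on the state. They point out that the general criteria in higher dimensions do not give optimality. In Example \ref{ex}(b) the group is compact, the cost is the elapsed time, and global optimality is proved. We know of no earlier example with these properties.

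Several of our tools have precedents. The second order expansion in Section 4 uses Goh's transformation \cite{G}, and sufficient conditions for bang--singular--bang extremals are given in \cite{PS}. Proposition \ref{corank} is a left-invariant case of a theorem of Day and Zelenko \cite{DZ}, for which we give a direct proof. Lemma \ref{knots} belongs to the classical theory of approximation with free knots \cite{M}. Piecewise constant approximation of optimal controls for quantum systems is studied in \cite{DS,Gr}, and time-optimal control of two spins with a disc of controls in \cite{V}.

The main results are Theorems \ref{three}--\ref{chat} in Section 2. In Section 3 we find, for every generating pair in dimension greater than $3$, an extremal with a non-constant control and an essentially unique costate. In Section 4 we prove its optimality and bound the loss caused by a finite number of factors. Section 5 constructs the infinite products.

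\section{The decomposition problem}

Let $G$ be a non-trivial compact connected Lie group whose Lie algebra $\g$ is semisimple and generated by $X$ and $Y$. Fix an invariant inner product $(\cdot,\cdot)$ on $\g$ and put $d=\dim\g$. Dividing each generator by its cost, we may assume that
\[
\cost(aX+bY)=|a|+|b|.
\]

\medskip
{\bf Problem 1.} Given $g\in G$, minimize $t_1+\dots+t_n$ over all decompositions \eqref{dec} with $t_j\ge0$ and $C_j\in\{aX+bY : |a|+|b|=1\}$.
\medskip

We write $\cost(g)$ for the infimum, and $\cost_n(g)$ for the infimum over decompositions with at most $n$ factors.

\medskip
{\bf Problem 2.} Given $g\in G$, minimize $\int\cost(U^{-1}U')\,dt$ over Lipschitz curves $U$ from $1$ to $g$ whose control $U^{-1}U'$ lies in $\spn(X,Y)$.
\medskip

We recall some standard facts \cite{AS}. By the Chow--Rashevskii theorem every element has a decomposition, and elements close to $1$ have decompositions of small cost. Hence $\cost(g)$ is continuous, and approximation of controls by step functions shows that the two problems have the same infimum. By Filippov's theorem the infimum in Problem 2 is attained. Optimal curves will be parametrized by cost. Thus $g$ has a finite optimal decomposition precisely when some optimal curve has a piecewise constant control.

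It is convenient to use
\[
A=\tfrac12(X+Y),\qquad B=\tfrac12(X-Y),\qquad Z=[A,B].
\]
Then $\cost(uA+vB)=\max(|u|,|v|)$, and we also refer to $(u,v)$ as the control. The controls $(1,1)$ and $(1,-1)$ are $X$ and $Y$. Replacing $Y$ with $-Y$ interchanges $A$ and $B$ and does not change either problem.

The first theorem is essentially due to Billig \cite{B1,B2}, and we include a short proof for completeness.

\begin{theorem}\label{three}
If $d=3$, then every optimal curve has a piecewise constant control.
\end{theorem}

\begin{theorem}\label{open}
Let $d>3$. After possibly replacing $Y$ with $-Y$, there is an open set $\Omega\subset G$, with $1$ in its closure, such that the following holds for every $g\in\Omega$.

(a) The optimal curve is unique, and its control has the form $(1,v_*(t))$. On a closed interval $I$ of positive length, $v_*$ is analytic, $|v_*|<1$ and $v_*'$ does not vanish. Before $I$ and after $I$ the control is constant and equal to $X$ or $Y$. In particular, $g$ has no finite optimal decomposition.

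(b) With the positive function $r(t)$ defined by \eqref{r} below, for the costate normalized by $H=1$,
\[
\lim_{n\to\infty}n^4\bigl(\cost_n(g)-\cost(g)\bigr)
=\frac1{1440}\left(\int_I\bigl(r(t)\,v_*'(t)^2\bigr)^{1/5}dt\right)^{5}>0 .
\]
\end{theorem}

These two theorems imply Theorem \ref{main}. By (b), coming within $\ep$ of the infimum takes a number of factors of exact order $\ep^{-1/4}$.

\begin{theorem}\label{chat}
Let $\g=so(4)=\R^3\oplus\R^3$, and let $X=A+B$, $Y=A-B$ with
\[
A=(a_1e_3,\,a_2e_3),\qquad B=(b_1e_1,\,b_2e_1),\qquad a_j,b_j>0,\qquad 0<b_2^2-b_1^2<a_1^2-a_2^2 .
\]
Then $X$ and $Y$ generate $\g$, and there are elements $g$ arbitrarily close to $1$ whose optimal curve is unique and is an infinite product $\exp(t_1X)\exp(t_2Y)\exp(t_3X)\cdots$ with all $t_j>0$.
\end{theorem}

\begin{remark}
The optimal curves in Theorems \ref{open} and \ref{chat} have $u=1$. They are therefore also the unique time-optimal trajectories of the system $U'=U(A+vB)$, $|v|\le1$, which is the setting of \cite{B1}. In Theorem \ref{chat} this system describes two uncoupled spins in a common bounded field.
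\end{remark}

\section{Extremals}

We use the Maximum Principle in the following form \cite[Chapters 12 and 18]{AS}.

\begin{theorem}\label{PMP}
Let $U:[0,T]\to G$ minimize the cost from a point to a point, or from a point to a smooth hypersurface. Then there is a non-zero costate $p(t)=\Ad(U(t)^{-1}U(0))\,p(0)\in\g$ such that the functions $h_W(t)=(p(t),W)$ satisfy
\[
uh_A+vh_B=|h_A|+|h_B|=H
\]
almost everywhere, with $H$ constant. In the second case $p(T)$ is orthogonal to the left translate to $\g$ of the tangent space of the hypersurface at $U(T)$.
\end{theorem}

The costate satisfies $p'=[p,uA+vB]$, so that $h_W'=h_{[uA+vB,W]}$. When $u=1$ this gives
\begin{equation}\label{r}
h_B'=h_Z,\qquad h_B''=h_{[A,Z]}+v\,r,\qquad\text{where } r=h_{[B,Z]}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{three}]
If $H=0$, then $p$ is a non-zero multiple of $Z$. The equations $h_A'=-vh_Z$ and $h_B'=uh_Z$ then force $u=v=0$, which is impossible. So $H>0$.

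The costate stays on a sphere, on which the conditions $|h_A|+|h_B|=H$ and $h_Ah_B=0$ define a finite set $F$. On each component of $\{t:p(t)\notin F\}$ the control is constant and equal to $\pm X$ or $\pm Y$. A component with both ends in $F$ has one of finitely many positive lengths, so there are finitely many components. On each remaining interval $p$ is constant. There the control $C$ commutes with $p$, so it is proportional to $p$, and $(p,C)=H$ determines it.
\end{proof}

For the rest of this section let $d>3$. Put $P=\{B,Z\}^\perp$ and
\[
S=\bigl\{p\in P:\ (p,A)>0,\ \ (p,[B,Z])>|(p,[A,Z])|\bigr\}.
\]
This is an open convex cone in $P$.

\begin{lemma}\label{cone}
After possibly interchanging $A$ and $B$, the cone $S$ is non-empty and the vectors $B$, $Z$, $[A,Z]$, $[B,Z]$ are linearly independent.
\end{lemma}

\begin{proof}
Start with $|B|\ge|A|$. Then the vector $C=A+vB$ orthogonal to $B$ has $|v|<1$. By invariance of the inner product,
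\[
(C,Z)=0,\quad (C,A)=|C|^2,\quad (C,[B,Z])=|Z|^2,\quad (C,[A,Z])=-v|Z|^2 .
\]
So $C\in S$, and we are done unless there is a non-trivial relation $a[A,Z]+b[B,Z]=\beta B+\zeta Z$. Pairing it with $Z$ gives $\zeta=0$, and pairing it with $C$ gives $b=av$. Hence $[C,Z]=-\mu B$, and $\mu>0$ because $([C,Z],B)=-|Z|^2$.

It follows that $A,Z,[A,Z],[B,Z]$ span the same space as $A,B,Z,[B,Z]$. This space has dimension $4$, since otherwise $\spn(A,B,Z)$ would be a subalgebra and $d=3$. Choose $p$ orthogonal to $A$, $Z$ and $[B,Z]$ with $(p,B)=1$. Then $(p,[A,Z])=-\mu$. After $A$ and $B$ are interchanged, $Z$ changes sign and $p$ belongs to the new cone $S$.
\end{proof}

We fix such a choice of $A$ and $B$. On $S$ define
\[
\sigma(p)=-\frac{(p,[A,Z])}{(p,[B,Z])}\in(-1,1).
\]
By Lemma \ref{cone}, $\sigma$ is a quotient of two independent linear forms on $P$, so it is an open map. The analytic vector field $[p,A+\sigma(p)B]$ is tangent to $P$. Let $p(t)$ be its integral curve through $p\in S$, put $v_p(t)=\sigma(p(t))$, and let $U_p(t)$ be the curve from $1$ with control $(1,v_p(t))$. It satisfies the conclusion of Theorem \ref{PMP} with $h_B\equiv0$. We call it a \emph{singular arc}.

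\begin{lemma}\label{nonconst}
We have $v_p'(0)\ne0$ on an open dense subset of $S$.
\end{lemma}

\begin{proof}
Differentiating the identity $h_{[A,Z]}+v_pr=0$ gives
\[
v_p'(0)\,(p,[B,Z])=-\bigl(p,(\ad C)^2Z\bigr),\qquad C=A+\sigma(p)B .
\]
So $v_p'(0)$ is a rational function of $p$. Suppose that it vanishes identically. Let $v\in\sigma(S)$ and $C=A+vB$. The set $\{p\in S:\sigma(p)=v\}$ is non-empty and open in $\{B,Z,[C,Z]\}^\perp$, hence $(\ad C)^2Z\in\spn(B,Z,[C,Z])$.

The vectors $Z$ and $(\ad C)^2Z$ are obtained from $B$ by odd powers of the skew operator $\ad C$, while $B$ and $[C,Z]$ are obtained by even powers. The first two are therefore orthogonal to the last two, and $(\ad C)^2Z\in\R Z$. This holds for an interval of values of $v$, so $\R Z$ contains
\[
[A,[A,Z]],\qquad [B,[B,Z]],\qquad [A,[B,Z]]+[B,[A,Z]].
\]
Moreover $[A,[B,Z]]-[B,[A,Z]]=[Z,Z]=0$. Thus $\spn(A,B,Z,[A,Z],[B,Z])$ is stable under $\ad A$ and $\ad B$, and so equals $\g$. But there is no semisimple Lie algebra of dimension $4$ or $5$.
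\end{proof}

Put $B_p(t)=\Ad(U_p(t))B$, and let $L(p)$ be the orthogonal complement of all the $B_p(t)$. By analyticity, $t$ may be restricted here to any interval. We have $p\in L(p)$. The next result says that, generically, a singular arc has no other costates than the multiples of $p$. It also follows from \cite{DZ}, applied to the distribution spanned by $A+\partial_t$ and $B$ on $G\times\R$.

\begin{proposition}\label{corank}
We have $L(p)=\R p$ on an open dense subset of $S$.
\end{proposition}

\begin{proof}
The derivatives of $B_p(t)$ at $t=0$ are rational in $p$. So $\dim L(p)$ takes its minimal value $k$ on an open dense set $S_0\subset S$, over which $L$ is a smooth bundle. Since $L(p(t))=\Ad(U_p(t))^{-1}L(p)$, the set $S_0$ is invariant under the flow. Let
\[
L_0(p)=L(p)\cap[B,Z]^\perp,\qquad P_0=\{B,Z,[A,Z],[B,Z]\}^\perp .
\]
Then $\dim L_0(p)=k-1$. Since $B_p'(0)=Z$ and $B_p''(0)=[A+\sigma(p)B,Z]$, we have $L(p)\subset P$ and $L_0(p)\subset P_0$. We must show that $L_0=0$ on $S_0$.

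For $q\in L(p)$ put $K_q(s,t)=(q,[B_p(s),B_p(t)])$. Let $q(\cdot)$ be a smooth local section of $L$ with $q(p)=q$. Differentiating $(q(p),B_p(t))=0$ in a direction $\xi\in P$, we get
\begin{equation}\label{jac}
(\partial_\xi q,B_p(t))+\int_0^t w_\xi(s)K_q(s,t)\,ds=0,\qquad\text{where } w_\xi=\partial_\xi v_p .
\end{equation}

\emph{Step 1. If $p\in S_0$ and $q\in L_0(p)$, then $K_q$ cannot have a constant non-zero sign on a triangle $0<s<t<\delta$.}

Extend $q$ to a section of $L_0$. The map $\xi\mapsto\partial_\xi q$ from $P$ to $P_0/L_0(p)$ has a kernel of dimension at least $(d-2)-(d-4-(k-1))=k+1$. Choose $\xi\notin L(p)$ in this kernel. Then the integral in \eqref{jac} vanishes for all $t$. On the other hand, \eqref{jac} for the section $q(p)=p$ shows that $w_\xi\not\equiv0$. Being analytic, $w_\xi(s)$ has a constant non-zero sign for small $s>0$, and the claim follows.

\emph{Step 2. If $p\in S_0$ and $q\in L_0(p)$, then $\Ad(U_p(t))^{-1}q\in L_0(p(t))$ and $K_q\equiv0$.}

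Write $K_q(s,t)=(t-s)\widetilde K_q(s,t)$ with $\widetilde K_q$ analytic and symmetric. Then
\[
\widetilde K_q(t,t)=\bigl(\Ad(U_p(t))^{-1}q,[B,Z]\bigr).
\]
The ratio $\chi(t)=\widetilde K_q(t,t)/\widetilde K_p(t,t)$ vanishes at $t=0$. Suppose that $\chi'(t_0)\ne0$ for some $t_0$, and let $\hat q=q-\chi(t_0)p$. Then $\Ad(U_p(t_0))^{-1}\hat q\in L_0(p(t_0))$, and
\[
K_{\hat q}(t_0+s,t_0+t)=(t-s)\bigl(a(s+t)+O(s^2+t^2)\bigr),\qquad a\ne0 .
\]
This contradicts Step 1 at the point $p(t_0)$. So $\chi\equiv0$, which is the first claim. If $K_q\not\equiv0$, then $K_q$ is a power of $t-s$ times an analytic function that is non-zero at some point $(t_0,t_0)$. This again contradicts Step 1 at $p(t_0)$.

\emph{Step 3.} By Step 2 and \eqref{jac}, every section $q$ of $L_0$ satisfies $\partial_\xi q\in L(p)\cap P_0=L_0(p)$. Hence on any ball in $S_0$ the space $L_0(p)$ is a fixed subspace $\mathfrak l$. By Step 2, $\mathfrak l$ is stable under $\ad(A+\sigma(p)B)$ for all $p$ in the ball. Since $\sigma$ is not constant there, $\mathfrak l$ is an ideal. The ideal $\mathfrak l^\perp$ contains $B$, so the semisimple algebra $\g/\mathfrak l^\perp$ is generated by one element. Therefore $\mathfrak l=0$.
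\end{proof}

\section{Bounds on the number of factors}

We keep the assumption $d>3$. Fix $p_0\in S$ with $(p_0,A)=1$, and a small $\delta>0$. A \emph{short extremal} is a curve $U_*:[0,T]\to G$ from $1$, with control $(1,v_*)$, $|v_*|\le1$, and with a costate $p(t)$ such that
\[
v_*h_B=|h_B|,\qquad h_A+|h_B|=1,\qquad T\le\delta,\qquad |p(0)-p_0|\le\delta .
\]
The constants in the next lemma depend only on $A$, $B$ and $p_0$. Norms $\|\cdot\|_j$ are taken in $L^j[0,T]$.

Consider another curve $U$ from $1$, of cost $\lambda T$ with $\lambda\le2$. We parametrize it on $[0,T]$ so that its control satisfies $\max(|u|,|v|)=\lambda$. Put
\[
\ep=(\lambda-1)T,\qquad m=\int_0^T(\lambda-u)\,dt,\qquad \eta(t)=\int_0^t(v-v_*)\,ds .
\]
The curve $R=U\exp(-\eta B)\,U_*^{-1}$ starts at $1$ and satisfies
\begin{equation}\label{theta}
R^{-1}R'=\theta=\Ad(U_*)\bigl(u\,e^{\eta\ad B}A-A\bigr).
\end{equation}
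With $\Theta(t)=\int_0^t\theta$, the Magnus expansion gives
\begin{equation}\label{magnus}
\log R(T)=\Theta(T)+\frac12\int_0^T[\Theta,\theta]\,dt+O(\|\theta\|_1^3).
\end{equation}
We also put $Q(\theta)=\frac12\int_0^T(p(0),[\Theta,\theta])\,dt$ and
\[
f=\bigl(p(t),e^{\eta\ad B}A\bigr)=h_A-\eta h_Z-\tfrac12r\eta^2+O(|\eta|^3).
\]

\begin{lemma}\label{growth}
Let $\delta$ be small enough, and suppose that $U(T)=U_*(T)$. Then
\begin{multline}\label{expand}
\ep\bigl(1+O(\|\eta\|_\infty)\bigr)=\int_0^T(\lambda-u)f\,dt+\int_0^T(\lambda|h_B|-vh_B)\,dt\\
+\frac12\int_0^Tr\eta^2\,dt-Q(\theta)+O\bigl(\|\eta\|_3^3+\|\theta\|_1^3\bigr),
\end{multline}
and $\ep\ge c\,(m+\|\eta\|_2^2)$ for a constant $c>0$. In particular, a short extremal is the unique optimal curve leading to its endpoint.
\end{lemma}

\begin{proof}
We have $\log R(T)=-\eta(T)\Ad(U_*(T))B$ and
\[
(p(0),\theta)=uf-h_A=(u-1)f-\eta h_Z-\tfrac12r\eta^2+O(|\eta|^3).
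\]
Since $h_Z=h_B'$, integration by parts gives $-\int\eta h_Z=-\eta(T)h_B(T)+\int(v-v_*)h_B$. Pair \eqref{magnus} with $p(0)$. The boundary terms cancel, and we obtain
\[
0=\int(u-1)f+\int(v-v_*)h_B-\frac12\int r\eta^2+Q(\theta)+O\bigl(\|\eta\|_3^3+\|\theta\|_1^3\bigr).
\]
Now substitute $u-1=(\lambda-1)-(\lambda-u)$ and $(v-v_*)h_B=(\lambda-1)|h_B|-(\lambda|h_B|-vh_B)$. As $f+|h_B|=1+O(|\eta|)$, this proves \eqref{expand}.

For small $\delta$ we have $f\ge\frac12$, and $r$ is bounded below by a positive constant. The second integrand in \eqref{expand} is non-negative. Also $|\ep|\le T$, $m\le4T$ and $|\eta|\le3T$. From $\|\theta\|_1=O(|\ep|+m+\|\eta\|_1)$ we get
\[
|Q(\theta)|+\|\eta\|_3^3+\|\theta\|_1^3=O(T)\bigl(|\ep|+m+\|\eta\|_2^2\bigr).
\]
These terms are absorbed when $\delta$ is small, which proves the inequality. If $\ep=0$, then $\lambda=1$, $u=1$ and $v=v_*$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex}(a)]
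Here $A=(e_3,2e_3)$ and $B=(e_1,e_1)$. The function $v=\sech(t/2)$ satisfies $v''=v/4-v^3/2$. It follows that
\[
p_j=\frac{(-1)^j}3\Bigl(v,\ \frac{v'}j,\ \frac{1/4+j^2-v^2/2}{j}\Bigr),\qquad j=1,2,
\]
solves $p'=[p,A+vB]$. For this costate $h_B=h_Z=0$, $h_A=r=1$ and $h_{[A,Z]}=-v$. So $p(t_0)\in S$ for $t_0\neq0$, and Lemma \ref{growth} applies with $p_0=p(t_0)$.
\end{proof}

By Lemma \ref{nonconst} and Proposition \ref{corank}, there is an open dense cone $S_1\subset S$ on which $v_p'(0)\ne0$ and $L(p)=\R p$. From now on we take $p_0\in S_1$. We decrease $\delta$ so that every costate with $|p(0)-p_0|\le\delta$ satisfies the following on $[0,\delta]$, whatever the control of unit cost:
\begin{equation}\label{nbhd}
h_A>0,\qquad r-|h_{[A,Z]}|\ge c_0>0,\qquad p(t)\in P\ \Rightarrow\ p(t)\in S_1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{open}(a)]
Let $0<T_0<\delta$ and $g_0=U_{p_0}(T_0)$. By Lemma \ref{growth}, the singular arc is the unique optimal curve leading to $g_0$. We show that (a) holds in a neighbourhood of $g_0$. The union of these neighbourhoods over all $T_0$ is the set $\Omega$.

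Let $g_j\to g_0$, and take optimal curves $U_j$ leading to $g_j$, with costates $p_j(t)$ of norm $1$. Their durations tend to $T_0$. Along a subsequence, the controls converge weakly, and the curves and costates converge uniformly. The limit curve reaches $g_0$ with cost at most $T_0$, so it is the singular arc. The integrated maximum condition passes to the limit. Since $u=1$ and $|v_{p_0}|<1$, the limit costate has $h_B\equiv0$ and $h_A\ge0$. Its initial value lies in $L(p_0)=\R p_0$, and so equals $p_0/|p_0|$.

Thus, after rescaling to $H=1$, we have $p_j(0)\to p_0$, and the functions $h_B$ of $U_j$ tend uniformly to $0$. For large $j$, \eqref{nbhd} gives $u=1$. Then $U_j$ is a short extremal, and is the only optimal curve leading to $g_j$.

Where $h_B\neq0$ the control $v$ is the sign of $h_B$, so $|h_B|''\ge c_0$ by \eqref{r} and \eqref{nbhd}. A positive convex function on an interval cannot vanish at both ends. Hence the zero set $I$ of $h_B$ is connected or empty, and its complement consists of at most two intervals. Their lengths tend to $0$, because $|h_B|''\ge c_0$ on them while $h_B\to0$ uniformly. So $I$ has positive length for large $j$. On $I$ we have $h_B=h_Z=0$, hence $p_j(t)\in S_1$ and $v=\sigma(p_j(t))$. This gives all the stated properties.
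\end{proof}

Now fix $g\in\Omega$, with optimal curve $U_*$ and interval $I$. Put
\[
y(t)=\int_0^tv_*\,ds,\qquad J=\int_I\bigl(r\,(y'')^2\bigr)^{1/5}dt .
\]

\begin{lemma}\label{knots}
(a) If $\ell_n$ is a function on $I$ with at most $n+O(1)$ affine pieces, not necessarily continuous, then $\liminf n^4\int_Ir(\ell_n-y)^2\ge J^5/720$.

(b) There are continuous functions $\ell_n$ with $n$ affine pieces, equal to $y$ at the ends of $I$, such that $n^4\int_Ir(\ell_n-y)^2\to J^5/720$. Moreover $\ell_n'\to y'$ uniformly, and $n^2(\ell_n-y)$ is uniformly bounded and tends weakly to $0$.
\end{lemma}

\begin{proof}
(a) After adding $o(n)$ break points, all the pieces have length $o(1)$. On a piece of length $h$, with local coordinate $s\in[0,h]$, integrate $\ell_n-y$ against $(s^2(h-s)^2)''$. Two integrations by parts and the Cauchy--Schwarz inequality give
\[
\int(\ell_n-y)^2\ge\frac{h^5}{720}\min(y'')^2 .
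\]
So the $j$-th piece contributes at least $(1-o(1))J_j^5/720$, where $J_j$ is its contribution to $J$. By H\"older's inequality, $\sum J_j^5\ge J^5/(n+o(n))^4$.

(b) Choose nodes $t_j$ so that every $J_j$ equals $J/n$, and let $h_j=t_{j+1}-t_j$. At the interior nodes put $\ell_n(t_j)=y(t_j)-y''(t_j)h_j^2/12$. On all but the two end pieces, uniformly,
\[
(\ell_n-y)(t_j+s)=-\tfrac12y''(t_j)\bigl(s^2-sh_j+h_j^2/6\bigr)+o(n^{-2}).
\]
The quadratic in parentheses has mean zero on $[0,h_j]$, and its square has integral $h_j^5/180$. On the end pieces $\ell_n-y=O(n^{-2})$. All the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{open}(b)]
\emph{Upper bound.} Take $\ell_n$ from Lemma \ref{knots}(b). Let $v_n=\ell_n'$ on $I$ and $v_n=v_*$ outside $I$. We have to correct the endpoint of this control.

Since $p(t)\in S_1$ on $I$, the vectors $\Ad(U_*(t))B$, $t\in I$, span $p(0)^\perp$. Choose step functions $w_1,\dots,w_{d-1}$ supported in $I$ such that the vectors $\int w_i\Ad(U_*)B\,dt$ form a basis of $p(0)^\perp$. Let $F_n(\lambda,s)$ be the endpoint of the control
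\[
\lambda\Bigl(1,\ v_n+\sum s_iw_i\Bigr),
\]
and define $F$ in the same way with $v_*$ in place of $v_n$. Then $F_n\to F$ in $C^2$ near $(1,0)$. After right translation to $\g$, the derivatives of $F$ in $s$ at $(1,0)$ are the chosen basis vectors. The derivative in $\lambda$ has inner product $T\neq0$ with $p(0)$. Hence the differential of $F$ is invertible.

For the control $(1,v_n)$ we have $\eta=\ell_n-y$ on $I$ and $\eta=0$ elsewhere, and $\theta=-\eta\Ad(U_*)Z+O(\eta^2)$. By \eqref{magnus} and the weak convergence in Lemma \ref{knots}(b), the point $F_n(1,0)$ is at distance $o(n^{-2})$ from $g$. The inverse function theorem gives a solution of $F_n(\lambda,s)=g$ with $|\lambda-1|+|s|=o(n^{-2})$. For large $n$ we have $|v_n+\sum s_iw_i|\le1$. So this is a decomposition of $g$ with $n+O(1)$ factors and cost $\lambda T$.

For this decomposition the first two integrals in \eqref{expand} vanish, and the correction has changed $\eta$ by $o(n^{-2})$ uniformly. The functions $n^2\theta$ are bounded and tend weakly to $0$, so $n^2\Theta\to0$ uniformly and $Q(\theta)=o(n^{-4})$. Thus $n^4\ep\to J^5/1440$.

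\emph{Lower bound.} Take decompositions of $g$ with at most $n$ factors and with cost within $n^{-5}$ of $\cost_n(g)$. By the upper bound $\ep=O(n^{-4})$. Lemma \ref{growth} then gives $m=O(n^{-4})$ and $\|\eta\|_2=O(n^{-2})$. Since the functions $\eta$ are uniformly Lipschitz, $\|\eta\|_\infty\to0$. So the remainder in \eqref{expand} is $o(n^{-4})$.

Pass to a subsequence that realizes $\liminf n^4\ep$ and along which $n^2\eta$ has a weak limit $\zeta$ in $L^2$. By \eqref{theta}, $n^2\theta=-n^2\eta\Ad(U_*)Z+o(1)$ in $L^1$. Hence $n^2\Theta$ converges uniformly, and $n^4Q(\theta)\to Q(-\zeta\Ad(U_*)Z)$. This limit is $O(T)\|\zeta\|_2^2$, so it is at most $\frac12\int r\zeta^2$ if $\delta$ was chosen small enough. Now \eqref{expand} gives
\[
\lim n^4\ep\ \ge\ \frac12\liminf\Bigl(\int r(n^2\eta)^2-\int r\zeta^2\Bigr)=\frac12\liminf\int r\,(n^2\eta-\zeta)^2 .
\]
For a fixed step function $\tilde\zeta$ we have $n^2\eta-\tilde\zeta=n^2(\ell_n-y)$, where $\ell_n=\int_0^tv-n^{-2}\tilde\zeta$ has at most $n+O(1)$ affine pieces. Apply Lemma \ref{knots}(a) and let $\tilde\zeta\to\zeta$ in $L^2$. The right-hand side above is then at least $J^5/1440$.
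\end{proof}

\section{Infinitely many control switches}

In this section we prove Theorem \ref{chat}, which contains Example \ref{ex}(b). We use the standard inner product on $\R^3\oplus\R^3$, and write $\Delta_a=a_1^2-a_2^2$ and $\Delta_b=b_2^2-b_1^2$. The $j$-th components of $Z$, $[A,Z]$ and $[B,Z]$ are
\[
a_jb_je_2,\qquad -a_j^2b_je_1,\qquad a_jb_j^2e_3 .
\]
The vectors $B$ and $[A,Z]$ span $(e_1,0)$ and $(0,e_1)$, and it follows that $X$, $Y$ generate $\g$. Put
\[
\nu=\bigl(b_1^{-2}-b_2^{-2}\bigr)^{-1}>0,\qquad R_j=\frac{\nu}{a_jb_j^2},\qquad \bp=(R_1e_3,\,-R_2e_3).
\]
Then $(\bp,A)=1$ and $[\bp,A]=0$, and $\bp$ is orthogonal to $B$, $Z$, $[A,Z]$ and $[B,Z]$. We shall construct an optimal curve whose costate arrives at $\bp$, and then show that it must switch infinitely often to get there.

Introduce coordinates near $1\in G$ by
\[
(s_1,s_2,\psi_1,\psi_2,x,y)\ \mapsto\ \exp(s_1e_1,s_2e_2)\exp(\psi_1e_3,\psi_2e_3)\exp(xZ)\exp(yB).
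\]
The differential of this map at $0$ is invertible. Let
\[
\varphi=R_1\psi_1-R_2\psi_2,\qquad N=\{x=y=0\},\qquad \rho=(x^2+y^4)^{1/4}.
\]
Elements of $\g$ act on functions as left-invariant vector fields. We have $B=\partial_y$ everywhere and $Z=\partial_x$ on $\{y=0\}$, and $A$ is tangent to $N$.

\begin{lemma}\label{calib}
On $N$ we have $W\varphi=(\bp,W)$ for all $W\in\g$. Near $1$ we have $B\varphi=0$ and
\[
1-A\varphi=\frac{\nu\Delta_a}2\,x^2+\frac{\nu\Delta_b}{24}\,y^4+O(\rho^5),\qquad Ax=-y+O(\rho^2),\qquad Ay=O(\rho).
\]
\end{lemma}

\begin{proof}
At points of $N$ the left translates of $\partial_{s_1}$, $\partial_{s_2}$, $\partial_x$, $\partial_y$ are orthogonal to $\bp$, while those of $\partial_{\psi_1}$, $\partial_{\psi_2}$ are $(e_3,0)$ and $(0,e_3)$. This proves the first claim.

The function $Z\varphi$ vanishes on $\{y=0\}$, and on $N$ we have $BZ\varphi=[B,Z]\varphi=(\bp,[B,Z])=0$. So the differential of $Z\varphi$ vanishes on $N$. Consequently, on $N$,
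\begin{gather*}
ZW\varphi=[Z,W]\varphi=(\bp,[Z,W]),\\
Z^2A\varphi=[Z,[Z,A]]\varphi+2[Z,A]Z\varphi+AZ^2\varphi=(\bp,[Z,[Z,A]])=-\nu\Delta_a .
\end{gather*}
Here $AZ^2\varphi=0$ because $Z^2\varphi$ vanishes on $N$ and $A$ is tangent to $N$.

Let $W_y=e^{y\ad B}A$ and $z\in N$. Since $\varphi$ is constant along $B$, the value of $A\varphi$ at $z\exp(xZ)\exp(yB)$ equals the value of $W_y\varphi$ at $z\exp(xZ)$. Expand the latter in $x$. The constant term is
\[
(\bp,W_y)=\nu\Bigl(\frac{\cos b_1y}{b_1^2}-\frac{\cos b_2y}{b_2^2}\Bigr)=1-\frac{\nu\Delta_b}{24}\,y^4+O(y^6).
\]
The coefficient of $x$ is $(\bp,[Z,W_y])=0$, because both components of $[Z,W_y]$ are multiples of $e_1$. The coefficient of $x^2$ is $-\nu\Delta_a/2+O(y)$. This proves the formula for $A\varphi$.

In the same way, $Ax$ equals the value of $W_yx$ at $z$ up to $O(x)$. Since $W_y=A-yZ+O(y^2)$, we get $Ax=-y+O(\rho^2)$. Finally, $Ay$ vanishes on $N$.
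\end{proof}

Below, $c$ and $M$ denote positive constants that depend only on $A$ and $B$. In a small neighbourhood of $1$ we have
\begin{equation}\label{rho}
c\rho^4\le1-A\varphi\le M\rho^4\le\tfrac12 .
\end{equation}

\begin{lemma}\label{steer}
A point close to $1$ with $\rho=\rho_0$ can be joined to $N$ by a control with $u=1$, $|v|\le1$, in time $O(\rho_0)$, and with $\int(1-A\varphi)\,dt=O(\rho_0^5)$.
\end{lemma}

\begin{proof}
For $u=1$ we have $x'=-y+O(\rho^2)$ and $y'=v+O(\rho)$. Divide $t$, $x$, $y$ by $\rho_0$, $\rho_0^2$, $\rho_0$ respectively. On bounded sets the system becomes $x'=-y+O(\rho_0)$, $y'=v+O(\rho_0)$.

The system $x'=-y$, $y'=v$, $|v|\le1$ can be brought from any point of $\{\rho=1\}$ to the origin in a fixed time. Use the same control in the perturbed system. In the original variables it takes time $O(\rho_0)$, keeps $\rho=O(\rho_0)$, and ends with $\rho=O(\rho_0^{3/2})\le\rho_0/2$. Repeat this step and sum the geometric series, using \eqref{rho}.
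\end{proof}

Fix $T>0$ so small that \eqref{rho} and Lemma \ref{steer} apply at all points of cost at most $10T$. Then fix $y_0>0$ much smaller than $T$. Consider the auxiliary problem of reaching the hypersurface $\{\varphi=T\}$ from $\exp(y_0B)$ at least cost.

\begin{proposition}\label{arrive}
The auxiliary problem has a solution. Every solution $U:[0,T_1]\to G$ has $u=1$ and has a non-constant costate with $p(T_1)=\bp$.
\end{proposition}

\begin{proof}
Along any curve $\varphi'=uA\varphi$. So a curve parametrized by cost that runs from a point $z$ to the hypersurface has cost
\begin{equation}\label{excess}
T-\varphi(z)+\int(1-uA\varphi)\,dt .
\end{equation}
One way to reach the hypersurface is to move to $N$ as in Lemma \ref{steer} and then to follow $A$, stopping as soon as $\varphi=T$. Along such a curve $\varphi'\ge\frac12$, and the integral in \eqref{excess} is $O(\rho(z)^5)$. Hence a solution exists by Filippov's theorem, and $T\le T_1\le2T$.

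Put $D(t)=\int_t^{T_1}(1-uA\varphi)\,ds$ along a solution $U$. Compare the remainder of $U$ with the curve just described, started at $z=U(t)$. That curve lasts at most $6T$, so it stays in the chosen neighbourhood. Optimality gives $D(t)\le M\rho(t)^5$. By \eqref{rho},
\[
-D'=1-uA\varphi\ge1-A\varphi\ge c\rho^4\ge cM^{-4/5}D^{4/5}.
\]
Therefore $D$ vanishes after a time $O(D(0)^{1/5})=O(y_0)$, which is less than $T_1$. From then on $U$ lies in $N$ and $u=1$.

By Theorem \ref{PMP} and Lemma \ref{calib}, $p(T_1)$ is a non-zero multiple of $\bp$. The multiple is positive because $u=1$ near $T_1$, and we normalize it to $1$. Since $T$ is small, $h_A>0$ on $[0,T_1]$, so $u=1$ throughout. If $p$ were constant, then $[\bp,A+vB]=0$ would give $v\equiv0$. Then $\exp(y_0B)=U(T_1)\exp(-T_1A)$ would lie in $N$, which is false.
\end{proof}

The costate in Proposition \ref{arrive} has $H=1$, and its two components have lengths $R_1$ and $R_2$.

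\begin{lemma}\label{fold}
For such a costate, if $h_B=h_Z=0$ and $p\ne\bp$ at some time, then $|h_{[A,Z]}|>|r|$ at that time.
\end{lemma}

\begin{proof}
Write the components of $p$ as $(\alpha_j,\beta_j,\gamma_j)$. The equation $h_A=1$ says that
\[
a_1(R_1-\gamma_1)=a_2(R_2+\gamma_2).
\]
Call this number $\Gamma$. It is positive because $p\ne\bp$. Multiplying $\alpha_j^2+\beta_j^2=R_j^2-\gamma_j^2$ by $a_j^2b_j^2$, we get
\[
a_j^2(b_j\alpha_j)^2+(a_jb_j\beta_j)^2=2\nu\Gamma-b_j^2\Gamma^2,\qquad j=1,2 .
\]
The equations $h_B=h_Z=0$ give $b_2\alpha_2=-b_1\alpha_1$ and $a_2b_2\beta_2=-a_1b_1\beta_1$. Subtracting the two identities, we find $\Delta_a(b_1\alpha_1)^2=\Delta_b\Gamma^2$. Hence
\[
|h_{[A,Z]}|=\Delta_a|b_1\alpha_1|=\sqrt{\Delta_a\Delta_b}\;\Gamma,\qquad r=a_1b_1^2\gamma_1+a_2b_2^2\gamma_2=\Delta_b\Gamma .
\]
It remains to use $\Delta_a>\Delta_b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{chat}]
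Take a solution $U$ of the auxiliary problem. Choose $t'$ with $p(t')\ne\bp$, and let $t''>t'$ be the first later time with $p(t'')=\bp$.

By \eqref{r} and Lemma \ref{fold}, every zero of $h_B$ in $[t',t'')$ is isolated. Indeed, either $h_B'=h_Z\neq0$ there, or $h_B''$ has the sign of $h_{[A,Z]}$ nearby for every admissible $v$. Thus the control equals $X$ or $Y$, and switches finitely often on each compact subinterval of $[t',t'')$. The same argument shows that the control immediately after a time $t\in[t',t'')$ is determined by $p(t)$.

Suppose that the control equals a constant $C=A+vB$, $v=\pm1$, on a left neighbourhood of $t''$. There $h_B(t)=(\bp,e^{(t-t'')\ad C}B)$. The $j$-th component of $(\ad C)^2Z$ is $-(a_j^2+b_j^2)$ times that of $Z$. It follows that $(\bp,(\ad C)^iB)=0$ for $i\le3$, and that
\[
h_B(t)=-\frac{v\,\nu(\Delta_a-\Delta_b)}{24}\,(t-t'')^4+O(|t-t''|^5).
\]
So $vh_B<0$ just before $t''$, contrary to the Maximum Principle. (This is the classical obstruction to a finite junction with a singular arc of second order; compare \cite{ZB,RBSS}.) The switches therefore accumulate at $t''$.

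Moving $t'$ towards $t''$, we may assume that the first control is $X$ and that $g=U(t')^{-1}U(t'')$ is as close to $1$ as we wish. The left translate of $U|_{[t',t'']}$ is an optimal curve leading to $g$, and it is an infinite product of the required form.

To prove uniqueness, insert any optimal curve for $g$ into $U$ in place of $U|_{[t',t'']}$. The result is another solution $\widetilde U$ of the auxiliary problem, and $\widetilde U=U$ at the times $t'$ and $T_1$. By Proposition \ref{arrive} its costate also ends at $\bp$, so it equals $p(t')$ at time $t'$. The costate determines the subsequent control until it reaches $\bp$. Hence $\widetilde U=U$ on $[t',t'']$.
\end{proof}

\end{document}
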